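# Linear Convergence of the ADMM/Douglas–Rachford Algorithms on Noisy Images: The Confidence Level Determines the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating directions method of multipliers for minimizing the Dirichlet energy of a $d$-dimensional image with $N$ pixels, subject to multiresolution statistical constraints. The objective is not strongly convex, and on unfavorable data the linear rate is as poor as $1-O(N^{-2/d})$. For data with Gaussian noise we determine the rate to leading order. Its distance from one is asymptotic to an explicit multiple of $(I/\log N)^{2/d}$, where $\exp(-IN+o(N))$ is the probability that the true image satisfies the constraints. The same formula describes the local rate and the contraction factor on the whole space. We also obtain a per-pixel error bound $\exp(-ck^{d/(d+2)})$ that does not depend on the image size, the order of the best penalty parameter and, for $d\le2$, the computational cost of raising the statistical threshold.

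**Mathematics Subject Classification:** Primary 90C25, 65K05; Secondary 60K37, 62G08, 94A08.

**Keywords:** ADMM, Douglas–Rachford, exact penalization, Faber–Krahn inequality, linear convergence, metric subregularity, statistical multiscale analysis.

## 1 Introduction.

Linear convergence of the alternating directions method of multipliers (ADMM), and of its dual, the Douglas–Rachford algorithm [9], is well understood for a fixed problem. Strong convexity and smoothness give explicit rates [10, 16]. Without strong convexity, the rate is expressed through the final active set [3, 15] or through the constant in an error bound [2, 6, 18]. These quantities depend on the unknown solution, and the general theory does not say how they scale on a family of problems. Results on scaling include polynomial bounds for random linear programs [22] and sublinear, grid-independent bounds for imaging problems [13].

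Aspelmeier, Charitha and Luke [2] applied this theory to the multiresolution estimators of [8]; see also [5, 11]. They stress that the statistical guarantees of such an estimator require a bound on the distance from the computed image to the exact one. In their experiments this bound comes from an observed rate, on the assumption that the local regime has been reached. Their model, however, comes with a probability distribution for the data. This suggests a question that, as far as we know, has not been considered: *what is the rate of ADMM on the noisy data for which the constraints were designed?*

We answer it for the model of the first experiment in [2], taken in any dimension, with periodic boundary conditions and an invertible blur. Let $\alpha$ be the weight of the objective, $\eta$ the ADMM penalty parameter, and $\Lambda$ the first Dirichlet eigenvalue of the ball of unit volume in $\mathbb R^d$. Theorems 2.6 and 2.8 show that, with probability tending to one,

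$$1-\text{rate}=(1+o(1))\,\gamma_n,\qquad \gamma_n:=\frac{2\alpha}{\eta}\,\Lambda\left(\frac{I}{\log N}\right)^{2/d}.\tag{1.1}$$

The windows, the threshold and the noise level enter only through $I$, the negative logarithm of the confidence level per pixel. The guarantee of fast convergence holds for every true image and every starting point.

The reason is that noise activates constraints almost everywhere, and the error decays slowly only in rare regions where it does not. This is the mechanism of Lifshitz tails and of diffusion among random traps, where the Faber–Krahn constant and the exponent $d/(d+2)$ are classical [7, 21]. We borrow that picture and its coarse graining. Here the traps are the active constraints of an optimization problem, so they depend on all of the data, and the iteration is nonlinear. The work lies in controlling the active set by independent local events, at a sharp probabilistic cost in both directions.

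### 1.1 Notation and definitions

The pixels form the torus $\Omega=(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$ and maximum-norm distance $|i-j|$. We write $\nabla$ for forward differences and $\Delta=\nabla^T\nabla$. The norm $\|\cdot\|$ is Euclidean. In $\|g\|_S$ only the pixels in $S$ are counted, and in $\|\nabla g\|_S$ only the edges with both ends in $S$.

Fix an integer $L\ge1$. The *windows* $B\in\mathcal B$ are all translates of a fixed family of nonempty subsets of $\{0,\dots,L-1\}^d$ that includes a singleton. Put $w_B=|B|^{-1/2}\mathbf 1_B$ and

$$\|g\|_{\mathcal B,S}=\max_{B\subset S}|\langle w_B,g\rangle|,\qquad \|g\|_{\mathcal B}=\|g\|_{\mathcal B,\Omega}.$$

Thus $\|g\|_\infty\le\|g\|_{\mathcal B}\le L^{d/2}\|g\|_\infty$.

The operator $A$ is convolution with a fixed real kernel, supported in a cube of side $L$, whose sum is one and whose Fourier transform has no zeros on $\mathbb R^d$. The identity is allowed. Set $Q=A^{-T}\Delta A^{-1}$, so that $\Delta=A^TAQ$ and $\ker Q$ consists of the constants. The reciprocal of the Fourier transform is analytic and equals one at the origin. Hence

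$$|Q_{ij}|\le C\exp(-c|i-j|),\qquad c\|\nabla g\|^2\le\langle Qg,g\rangle\le C\|\nabla g\|^2,\qquad \|Qg\|+\|A^{\pm1}g-g\|\le C\|\nabla g\|.\tag{1.2}$$

The data are $y=f+\sigma\xi$, where $f$ is deterministic and $\xi$ has independent standard normal entries. We abbreviate "with probability tending to one as $n\to\infty$" by *w.h.p.* Constants $c,C>0$ depend on $d$, the kernel and the windows, and in probabilistic statements at a fixed noise level also on that level. Other dependence is indicated. They never depend on $n$.

We use the following known facts. In the first two, $E$ is a closed convex set symmetric about the origin.

- **(F1)** $\mathbb P(\xi+h\in E)\le\mathbb P(\xi\in E)$ for all $h$ (Anderson [1]).
- **(F2)** $\mathbb P(\xi\in E,\ |\langle w,\xi\rangle|\le t)\ge\mathbb P(\xi\in E)\,\mathbb P(|\langle w,\xi\rangle|\le t)$ (Khatri–Šidák [20]).
- **(F3)** If $g\in H^1(\mathbb R^d)$ vanishes outside a set of measure $V$, then $\|\nabla g\|_{L^2}^2\ge\Lambda V^{-2/d}\|g\|_{L^2}^2$ (Faber–Krahn [12]).
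- **(F4)** On a box $S$ with sides between $\ell\ge2$ and $2\ell$, $(\operatorname{osc}_Sg)^2\le C\Gamma_\ell\|\nabla g\|_S^2$. Here $\Gamma_\ell=\ell$ if $d=1$ and $\Gamma_\ell=\log\ell$ otherwise (effective resistance [17]).
- **(F5)** If $\Delta h=0$ and $|h|\le M$ on a cube of side $\ell$, then $|\nabla h|\le CM/\ell$ on the concentric cube of half the side [14, §1.7].

### 1.2 Preparatory abstract results

**Proposition 1.1 (coverage exponent).** *For each $t>0$ there is $I(t)\in(0,\infty)$ with the following property. Along any sequence of finite sets $S\subset\mathbb Z^d$ with $|\partial S|/|S|\to0$, and along $S=\Omega$, both*

$$\mathbb P(\|\xi\|_{\mathcal B,S}\le t)\quad\text{and}\quad\mathbb P(\|\xi\mathbf 1_S\|_{\mathcal B}\le t)$$

*equal $\exp(-(I(t)+o(1))|S|)$. Moreover, $0\le I(t)-I(st)\le\log s$ for $s\ge1$.*

*Proof.* Write the first probability, for a cube of side $\ell$, as $\exp(-I_\ell\ell^d)$. All but $o(|S|)$ pixels of $S$ can be covered by disjoint such cubes inside $S$. By independence the first probability is at most $\exp(-(I_\ell-o(1))|S|)$.

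The second event is contained in the first. It is the intersection of the cube events with at most $(C/\ell+o(1))|S|$ slabs, each of probability at least $\mathbb P(|\xi_0|\le t)$. By (F2) its probability is at least $\exp(-(I_\ell+C_t/\ell+o(1))|S|)$.

All limit points of the exponents therefore lie in $[I_\ell,I_\ell+C_t/\ell]$ for every $\ell$. This gives a common limit, and $I(t)\ge I_1>0$. The last claim holds because dilating a set in $\mathbb R^m$ by $s\ge1$ multiplies its Gaussian measure by at most $s^m$. ∎

**Proposition 1.2 (Faber–Krahn with soft obstacles).** *For every $\epsilon>0$ there are $K\ge2$ and $C_\epsilon$ with the following property. Let $V\ge1$ and $KV^{1/d}+2<n$. Suppose that $Z\subset\Omega$ has at most $V$ pixels in each cube of side at most $KV^{1/d}+2$. Then, for all $g$,*

$$\|g\|\le\big((1+\epsilon)\Lambda^{-1/2}V^{1/d}+C_\epsilon\big)\|\nabla g\|+C_\epsilon\|g\|_{\Omega\setminus Z}.$$

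*Proof.* The multilinear interpolant of $g$ has gradient of $L^2$ norm at most $\|\nabla g\|$. It lies within $C\|\nabla g\|$ of the piecewise constant extension in $L^2$. It thus suffices to prove the inequality on the continuous torus, with $Z$ replaced by the corresponding union of unit cubes.

Put $R=V^{1/d}$. Choose a smooth $\phi$, supported in a cube of side $KR$, with $\|\phi\|=1$ and $\|\nabla\phi\|\le C/(KR)$. For $g_z=\phi(\cdot-z)g$ we have

$$\int\|g_z\|^2dz=\|g\|^2,\qquad\int\|\nabla g_z\|^2dz=\|\nabla g\|^2+\|\nabla\phi\|^2\|g\|^2.$$

Let $\delta>0$ and $t=\|g_z\|_{Z^c}/\sqrt{\delta V}$. The set $\{|g_z|>t\}$ has measure at most $(1+\delta)V$. Applying (F3) to $(|g_z|-t)_+$ gives

$$\|g_z\|\le(1+\delta)^{1/d}\Lambda^{-1/2}R\|\nabla g_z\|+K^{d/2}\delta^{-1/2}\|g_z\|_{Z^c}.$$

Take $L^2$ norms in $z$. For $\delta$ small and $K$ large, the resulting term $CK^{-1}\|g\|$ can be absorbed on the left. ∎

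**Proposition 1.3 (a slow eigenvalue).** *Let $M$ be symmetric and positive semidefinite, and let $P$ be the orthogonal projector onto a subspace $\mathcal L\ne\{0\}$. Let $\lambda$ be the least Rayleigh quotient of $M$ on $\mathcal L$. If $0<\lambda\|M\|\le1/4$, then*

$$\operatorname{Id}-P+(\operatorname{Id}+M)^{-1}(2P-\operatorname{Id})$$

*has an eigenvalue $1/(1+t)$ with $\lambda\le t\le t_1:=\lambda(1+4\lambda\|M\|)$.*

*Proof.* Put $M_t=M-tP-t^{-1}(\operatorname{Id}-P)$. For $0<t<\lambda$ this matrix has at least $\dim\mathcal L$ positive eigenvalues. If $\psi$ is a multiple of a vector attaining $\lambda$ and $m\perp\mathcal L$, then

$$\langle M(\psi+m),\psi+m\rangle\le\big(\lambda/t_1+t_1\|M\|\big)\big(t_1\|\psi\|^2+\|m\|^2/t_1\big).$$

The first factor is at most one, so $M_{t_1}$ has fewer than $\dim\mathcal L$ positive eigenvalues. By continuity, $M_tz=0$ for some $t\in[\lambda,t_1]$ and $z\ne0$.

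Set $r=1/(1+t)$ and $e=Pz/r-(\operatorname{Id}-P)z/(1-r)$. Then $(2P-\operatorname{Id})e=z+Mz$. The image of $e$ is therefore $(\operatorname{Id}-P)e+z=re$. ∎

## 2 Linear Convergence of Douglas–Rachford/ADMM with Noisy Data

For $\alpha,q>0$ the problem is

$$\underset{u}{\text{minimize}}\ \ \alpha\|\nabla u\|^2\quad\text{subject to}\quad Au\in\mathcal C:=\{v:\|v-y\|_{\mathcal B}\le q\}.\tag{$\mathcal P$}$$

We put $I:=I(q/\sigma)$, so that $\mathbb P(f\in\mathcal C)=\exp(-(I+o(1))N)$. If the only windows are pixels, then $I=-\log\mathbb P(|\xi_0|\le q/\sigma)$. The exactly penalized form used in [2] is treated in Section 3.

> **Algorithm (ADMM).** Choose $\eta>0$, $v^0\in\mathcal C$ and $b^0$ normal to $\mathcal C$ at $v^0$. For $k=0,1,\dots$ set
> $$\begin{aligned}u^{k+1}&=\operatorname{argmin}_u\{\alpha\|\nabla u\|^2+\langle b^k,Au\rangle+\tfrac\eta2\|Au-v^k\|^2\},\\ v^{k+1}&=P_{\mathcal C}(Au^{k+1}+b^k/\eta),\\ b^{k+1}&=b^k+\eta(Au^{k+1}-v^{k+1}).\end{aligned}$$

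Put $\kappa=2\alpha/\eta$, $G=(\operatorname{Id}+\kappa Q)^{-1}$ and $x^k=v^k+b^k/\eta$. Then $v^k=P_{\mathcal C}x^k$, $Au^{k+1}=G(2v^k-x^k)$ and $x^{k+1}=Tx^k$, where

$$Tx=x-P_{\mathcal C}x+G(2P_{\mathcal C}x-x)$$

is the Douglas–Rachford operator. Dividing the data and the threshold by $q$ only rescales the iterates, so **in the proofs we take $q=1$**.

A point $\bar v=A\bar u\in\mathcal C$ is optimal exactly when there are multipliers with

$$Q\bar v+\sum_B\mu_Bw_B=0,\qquad\mu_B\langle w_B,\bar v-y\rangle=|\mu_B|.\tag{2.1}$$

The fixed points of $T$ are the points $\bar x=\bar v-\kappa Q\bar v$. A window is *active* if $|\langle w_B,\bar v-y\rangle|=1$. Let $\mathcal L$ be the orthogonal complement of the active $w_B$, and let $P$ be the projector onto $\mathcal L$.

**Proposition 2.1 (generic structure).** *Suppose that $\mathcal C$ contains no constant. Then $\bar v$ and $\bar x$ are unique, and $Q$ is positive definite on $\mathcal L$. Outside a null set of data, independent of $\eta$, the map $T$ is affine near $\bar x$ with linear part*

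$$T'=\operatorname{Id}-P+G(2P-\operatorname{Id}).$$

*Proof.* Since $Q\bar v\ne0$ has mean zero, (2.1) has multipliers of both signs. Two solutions differ by a constant, and these signs force that constant to vanish. Also $\mathcal L$ contains no nonzero constant.

Let $\mathcal K$ be the unit ball of $\|\cdot\|_{\mathcal B}$. Let $F$ be its face with $\bar v-y\in\operatorname{ri}F$, and let $\mathcal N_F$ be the normal cone of $F$. If $-Q\bar v\notin\operatorname{ri}\mathcal N_F$, then $-Q\bar v\in\mathcal N_{F'}$ for a larger face $F'$. This cone is nonzero, so it contains some $\pm w_B\notin\mathbf 1^\perp$. Consequently

$$-Qy\in Q(\operatorname{aff}F)+(\operatorname{span}\mathcal N_{F'}\cap\mathbf 1^\perp),$$

an affine set of dimension at most $N-2$. There are finitely many such sets, and $Q$ has rank $N-1$, so this occurs only on a null set.

Otherwise $\bar x-y$ lies in the open set $\operatorname{ri}F+\operatorname{ri}\mathcal N_F$, on which $P_{\mathcal K}=P_{\operatorname{aff}F}$. ∎

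In this situation define

$$r_{\rm glob}=\sup_{x\ne\bar x}\frac{\|Tx-\bar x\|}{\|x-\bar x\|},\qquad r_{\rm loc}=\text{the spectral radius of }T'.$$

The second number is the asymptotic rate from almost every starting point near $\bar x$. Clearly $r_{\rm loc}\le r_{\rm glob}$.

For comparison, if $y=0$ then $T=G$ near the origin. The slowest nonconstant mode then contracts by the factor $1-(4\pi^2+o(1))\kappa n^{-2}$.

### 2.1 Global convergence

For $p\in\mathcal C-\bar v$ define

$$\mathcal E_S(p)=\|\nabla p\|_S^2+\sum_{B\subset S}|\mu_B||\langle w_B,p\rangle|,\qquad\mathcal E=\mathcal E_\Omega.$$

The next estimate refines the usual proof that $T$ is firmly nonexpansive [16].

**Proposition 2.2 (dissipation).** *Given $x$, put $e=x-\bar x$, $p=P_{\mathcal C}x-\bar v$, $\omega=A^{-1}G(2p-e)$ and $D=\|e\|^2-\|Tx-\bar x\|^2$. Then*

$$2\kappa\|\nabla\omega\|^2\le D,\qquad\|e-p\|^2+\|p-\omega\|^2+\mathcal E(p)\le C(\kappa+\kappa^{-1})D.$$

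*Proof.* Let $m=e-p$ and $z=A\omega$. Then $m=p-z-\kappa Qz$ and $Tx-\bar x=m+z$. Expanding the squares gives

$$D=\|p-z\|^2+2\langle m,p\rangle+2\kappa\|\nabla\omega\|^2.$$

Now $m=(x-P_{\mathcal C}x)+\kappa Q\bar v$, and $\langle x-P_{\mathcal C}x,p\rangle\ge0$. Feasibility and (2.1) give $\mu_B\langle w_B,p\rangle\le0$ for each $B$. Hence

$$\langle m,p\rangle\ge\kappa\sum_B|\mu_B||\langle w_B,p\rangle|.$$

The claims follow from the formula for $m$ and the bound $\|Qz\|+\|z-\omega\|+\|\nabla z\|\le C\|\nabla\omega\|$, which comes from (1.2). ∎

Partition $\Omega$ into a grid of boxes, called *cells*, with sides between $\ell$ and $2\ell$. For a cell $S$, let $S^\circ$ consist of the pixels at distance more than $2L$ from its complement.

**Definition 2.3 (loose and tight cells).** Let $0<\epsilon<1$. A cell $S$ is *loose* if some $h:S\to\mathbb R$ satisfies $\Delta h=0$ on $S^\circ$ and $\|h-y\|_{\mathcal B,S}\le1+\epsilon$. Otherwise it is *tight*.

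This property depends only on the data in $S$, so different cells are independent. If some cell is tight, then $\mathcal C$ contains no constant.

**Proposition 2.4 (tight cells control the error).** *A tight cell $S$ contains an active window, and for all $p\in\mathcal C-\bar v$,*

$$\max_Sp^2\le C\epsilon^{-1}\Gamma_\ell\,\mathcal E_S(p).$$

*Proof.* Let $h$ be harmonic on $S^\circ$ and equal to $\bar v$ elsewhere, and put $g=\bar v-h$. Tightness gives $\|g\|_\infty>\epsilon L^{-d/2}$. By (F4) and $\Delta\bar v=-A^TA\sum\mu_Bw_B$,

$$\|g\|_\infty^2\le C\Gamma_\ell\|\nabla g\|^2=C\Gamma_\ell\langle g,\Delta\bar v\rangle\le C\Gamma_\ell\|g\|_\infty\sum_{B\subset S}|\mu_B|.$$

Thus $\sum_{B\subset S}|\mu_B|\ge c\epsilon/\Gamma_\ell$. Some $B\subset S$ therefore has $|\langle w_B,p\rangle|\le C\epsilon^{-1}\Gamma_\ell\mathcal E_S(p)$.

Feasibility gives $|\langle w_B,p\rangle|\le2$, so the squared mean of $p$ on $B$ obeys the same bound with a larger constant. Apply (F4) to $p$. ∎

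**Proposition 2.5 (loose cells are rare).** *Fix $q/\sigma$ and $\epsilon$. For all sufficiently large $\ell$, uniformly in $f$,*

$$\mathbb P(S\text{ is loose})\le\exp(-(I-3\epsilon)|S|).$$

*Proof.* Condition on the data in $S\setminus S^\circ$. There, a function $h$ as in Definition 2.3 is within $2$ of $y$. Round these values to a grid of spacing $\epsilon L^{-d/2}$ and extend harmonically. The result $h'$ is one of $(C/\epsilon)^{|S\setminus S^\circ|}=\exp(o(|S|))$ functions, each independent of the noise in $S^\circ$.

The maximum principle gives $\|h'-f-\sigma\xi\|_{\mathcal B,S^\circ}\le1+2\epsilon$. By (F1) and Proposition 1.1, this has probability at most $\exp(-(I-2\epsilon-o(1))|S|)$ for each $h'$. Sum over $h'$. ∎

**Theorem 2.6 (linear convergence I).** *Fix $\alpha,\eta,\sigma,q$ and $\epsilon>0$, and let $\gamma_n$ be given by (1.1). For any sequence of true images $f$, w.h.p. $T$ has a unique fixed point and*

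$$r_{\rm glob}\le1-(1-\epsilon)\gamma_n.$$

*Proof.* We may assume $\epsilon<\min\{1,I/5\}$. Put $V=\log N/(I-5\epsilon)$ and take $K$ from Proposition 1.2. Fix $\ell$ so large that Proposition 2.5 applies and $(K/\ell)^d\le\epsilon$. Let $Z$ be the union of the loose cells.

A cube of side at most $KV^{1/d}+2$ meets at most $(KV^{1/d}/\ell+3)^d$ cells. For large $n$ these cells have at most $\exp(\epsilon V)$ subfamilies. By independence, the loose ones have total volume above $V$ with probability at most $\exp(-(I-4\epsilon)V)=o(1/N)$. A union bound shows that w.h.p. $Z$ satisfies the hypothesis of Proposition 1.2. In particular some cell is tight, so $\bar x$ is unique.

Propositions 2.2 and 2.4 give $\|\omega\|_{\Omega\setminus Z}^2\le C_\epsilon(\kappa+\kappa^{-1})D$. Applying Proposition 1.2 to $\omega$, we obtain, for all $\kappa$ and $x$,

$$\|e\|\le\left(\frac{(1+\epsilon)V^{1/d}}{\sqrt{2\kappa\Lambda}}+C_\epsilon\sqrt{\kappa+\kappa^{-1}}\right)\sqrt D.\tag{2.2}$$

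For fixed $\kappa$ the first term dominates. Hence

$$1-r_{\rm glob}\ge\tfrac12(1-r_{\rm glob}^2)\ge(1-o(1))(1+\epsilon)^{-2}\kappa\Lambda V^{-2/d}.$$

Since $\epsilon$ is arbitrary, the result follows. ∎

### 2.2 Regions without active constraints

A region in which the noise is small can still contain active constraints, because the surrounding data may pull the solution away from $f$. The following Caccioppoli-type estimate limits this influence. Put $\nu=d+2$.

**Proposition 2.7 (cutoff estimate).** *Fix $\beta\ge1$ and $0<\delta<1$, and let $R$ be large. Suppose that $U\subset\Omega$ and $c_0\in\mathbb R$ satisfy*

$$|U|\le\beta R^d,\qquad\|y-c_0\|_\infty\le R^d,\qquad\|y-c_0\|_{\mathcal B,U}\le1-\delta.$$

*Let $\zeta:\Omega\to[0,1]$ be $(\beta/R)$-Lipschitz, with the $\sqrt R$-neighborhood of its support contained in $U$. Let $W$ be the $\sqrt R$-neighborhood of $\{0<\zeta<1\}$. Then $g=\zeta^\nu(\bar v-c_0)$ satisfies*

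$$\|\nabla g\|^2\le C_\beta R^{-2}\sum_W|g|+C_{\beta,\delta}R^{-4}.$$

*Proof.* Subtracting a constant, assume $c_0=0$. Then $|\bar v|\le2$ on $U$ and $\|\bar v\|_\infty\le2R^d$.

We first bound the multipliers. Let $\chi(i)=\exp(-\vartheta|i-i_0|)$, with $\vartheta>0$ fixed by $L^{d/2}(\exp(\vartheta L)-1)=1/2$. For any $i_B\in B$, (2.1) gives

$$\mu_B\langle w_B,\chi(\bar v-y)\rangle\ge\tfrac12|\mu_B|\chi(i_B).$$

The left sides sum to $-\langle Q\bar v,\chi(\bar v-y)\rangle\le C\|\bar v\|_\infty$. As $i_0$ is arbitrary, $\max_B|\mu_B|\le CR^d$.

With $\phi=\zeta^\nu$, symmetry of $Q$ gives

$$\langle Qg,g\rangle=\langle Q\bar v,\phi^2\bar v\rangle-\tfrac12\sum_{i,j}Q_{ij}(\phi(i)-\phi(j))^2\bar v(i)\bar v(j).\tag{2.3}$$

Consider a window with $\mu_B\ne0$ and $t=\max_B\zeta>0$. It lies in $U$, so $\operatorname{sign}(\mu_B)\langle w_B,\bar v\rangle\ge\delta$. Therefore

$$\operatorname{sign}(\mu_B)\langle w_B,\phi^2\bar v\rangle\ge\delta t^{2\nu}-C_\beta t^{2\nu-1}/R\ge-C_{\beta,\delta}R^{-2\nu}.$$

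By (2.1), the first term on the right of (2.3) is at most $C_{\beta,\delta}R^{2d-2\nu}=C_{\beta,\delta}R^{-4}$.

The second term is at most $\frac12\sum_ia_i\bar v(i)^2$, where $a_i=\sum_j|Q_{ij}|(\phi(i)-\phi(j))^2$. By (1.2),

$$a_i\le C_\beta\big(R^{-2}\zeta(i)^{2\nu-2}+R^{-2\nu}\big).$$

On $W$ we have $\zeta^{2\nu-2}\bar v^2\le2|g|$, so the pixels in $W$ contribute at most the claimed bound.

If $i\notin W$ and $\phi(i)\ne\phi(j)$, then $|i-j|>\sqrt R$ and one of $i,j$ lies in $U$. These pixels contribute at most $C_\beta R^{3d}\exp(-c\sqrt R)$. Finally, use $\langle Qg,g\rangle\ge c\|\nabla g\|^2$. ∎

**Theorem 2.8 (linear convergence II).** *Fix $\alpha,\eta,\sigma,q$. Let $f(i)=f_0(i/n)$, where $f_0$ is a bounded function on the unit torus with at least one point of continuity. Then, in probability,*

$$\frac{1-r_{\rm loc}}{\gamma_n}\to1\qquad\text{and}\qquad\frac{1-r_{\rm glob}}{\gamma_n}\to1.$$

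*Moreover, $T'$ has a real eigenvalue $1-(1+o(1))\gamma_n$.*

*Proof.* By Theorem 2.6 it suffices to find the eigenvalue. We choose $0<\epsilon<1/10$, then $0<\delta<\epsilon$, then an integer $s>2L$ with $s^{-d}\log(1/\delta)\le\epsilon$, and finally let $n\to\infty$.

Put $\tau=\epsilon L^{-d/2}$, and let $c_0$ be the value of $f_0$ at a point of continuity. On a cube of at least $c_\epsilon N$ pixels we have $|f-c_0|\le\tau$. We work inside this cube.

*Step 1: a local event.* Use a pixel as origin, and let $U_t$ be the set of pixels in the centered Euclidean ball of volume $(tR)^d$. Call the points $i\in s\mathbb Z^d$ in $U_{1+4\epsilon}\setminus U_{1+\epsilon}$ *pins*, and give them the signs $(-1)^{i_1/s}$. Consider the event that

- (a) $\|\sigma\xi\mathbf 1_{U_1}\|_{\mathcal B}\le1-2\epsilon$;
- (b) $\pm(y-c_0)\in[1-2\delta,1-\delta]$ at each pin of sign $\pm$;
- (c) $|y-c_0|\le\tau$ at the remaining pixels of $U_{1+4\epsilon}\setminus U_1$.

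These conditions are independent. Condition (b) involves at most $Cs^{-d}R^d$ pixels, each satisfying it with probability at least $c\delta$. Condition (c) involves at most $C\epsilon R^d$ pixels, each with probability at least $c\epsilon$. By Proposition 1.1, for large $R$ the event has probability at least $\exp(-I_\epsilon R^d)$, where

$$I_\epsilon=I+C\epsilon\log(1/\epsilon)$$

and $C$ does not depend on $\delta$ or $s$.

Take $R^d=(1-\epsilon)\log N/I_\epsilon$. The probability is then at least $N^{-1+\epsilon}$. There are at least $c_\epsilon N/\log N$ disjoint positions for the ball, so w.h.p. the event occurs at one of them. Also $\|y-c_0\|_\infty\le R^d$ w.h.p., because $\|\xi\|_\infty=O(\sqrt{\log N})$.

A window in $U_{1+4\epsilon}$ without a pin has $|\langle w_B,y-c_0\rangle|\le1-\epsilon$. A window with a pin misses $U_1$ and contains no other pin. It gives at most $1-\delta$ if it is a singleton, and at most $2^{-1/2}+\epsilon$ otherwise. Thus

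$$\|y-c_0\|_{\mathcal B,U_1}\le1-\epsilon,\qquad\|y-c_0\|_{\mathcal B,U_{1+4\epsilon}}\le1-\delta.\tag{2.4}$$

*Step 2: the solution is nearly constant.* Apply Proposition 2.7 with $U=U_{1+4\epsilon}$, $\beta=C/\epsilon$, and a cutoff equal to one on $U_{1+2\epsilon}$ and zero outside $U_{1+3\epsilon}$.

Feasibility and (b) give $g\ge-2\delta$ at positive pins and $g\le2\delta$ at negative pins. Each pixel of $W$ has pins of both signs within distance $2s$. Summing along paths to these pins gives

$$\sum_W|g|\le C\delta R^d+C_sR^{d/2}\|\nabla g\|.$$

Insert this in Proposition 2.7 and apply Young's inequality. Together with the Poincaré inequality for functions supported in $U$, this yields, for large $R$,

$$\|g\|+R\|\nabla g\|\le C_\epsilon\sqrt\delta\,R^{d/2}.\tag{2.5}$$

Here $C_\epsilon$ does not depend on $\delta$ or $s$.

*Step 3: a vector in $\mathcal L$.* Choose a smooth $\Psi$, depending only on $\epsilon$ and compactly supported in the open ball of unit volume, with $\int\Psi^2=1$ and $\int|\nabla\Psi|^2\le\Lambda+\epsilon$. Put $\psi(i)=\Psi(i/R)$. By (1.2), $\|\nabla A^{-1}\psi-\nabla\psi\|\le C\|\nabla\nabla\psi\|$. Hence

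$$\|\psi\|^2=(1+o(1))R^d,\qquad\langle Q\psi,\psi\rangle\le(\Lambda+\epsilon+o(1))R^{d-2}.$$

Define

$$\chi(i)=\min\Big\{1,\ \tau^{-1}\max_{|j-i|<L}|g(j)|\Big\}.$$

An active window meeting the support of $\psi$ lies in $U_1$, where $g=\bar v-c_0$. By (2.4) it contains a pixel with $|g|\ge\tau$, so $\chi=1$ on that window. It follows that $\psi(1-\chi)\in\mathcal L$.

We have $\|\chi\|\le C\|g\|/\tau$ and $\|\nabla\chi\|\le C\|\nabla g\|/\tau$. So (2.5) gives

$$\|\psi\chi\|+R\|\nabla(\psi\chi)\|\le C_\epsilon\sqrt\delta\,R^{d/2}.$$

If $\delta$ is small enough in terms of $\epsilon$, then $\psi(1-\chi)$ has Rayleigh quotient at most $(\Lambda+2\epsilon)R^{-2}$ for $Q$.

By Proposition 2.1, and Proposition 1.3 with $M=\kappa Q$, the matrix $T'$ has a real eigenvalue at least $1-(1+o(1))\kappa(\Lambda+2\epsilon)R^{-2}$. Let $\epsilon\to0$. ∎

## 3 Error Bounds and Exact Penalization

**Corollary 3.1 (constant of metric subregularity).** *In the setting of Theorem 2.6, w.h.p.*

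$$\|x-\bar x\|\le\frac{\|x-Tx\|}{(1-\epsilon)\gamma_n}\qquad\text{for all }x.$$

*In the setting of Theorem 2.8, the best constant in such an inequality, on any neighborhood of $\bar x$, is $(1+o(1))/\gamma_n$ in probability.*

*Proof.* We have $\|x-Tx\|\ge(1-r_{\rm glob})\|x-\bar x\|$. For sharpness, move from $\bar x$ along the eigenvector in Theorem 2.8. ∎

This a posteriori bound holds from the first iteration and requires no observed rate. Even with the best subregularity constant $c$, the general rate $\sqrt{1-c^{-2}}$ of [2] gives only $1-(\frac12+o(1))\gamma_n^2$.

The slow regions occupy a vanishing fraction of the image. A weak Poincaré inequality, in the sense of [19], therefore removes the dependence on $N$ from the average error.

**Theorem 3.2 (size-independent error bound).** *Fix $\alpha,\eta,\sigma,q$. There is $c>0$, independent of $n$ and $f$, such that w.h.p., for every starting point and every $k$,*

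$$\frac{\|x^k-\bar x\|^2}{N}\le\exp\big(-ck^{d/(d+2)}\big)\left(\frac{\|x^0-\bar x\|^2}{N}+16q^2\right).$$

*Proof.* Constants may depend on $\kappa$. Fix $\epsilon$ and $\ell$ so that each cell is loose with probability at most $1/16$. Let $J$ be the number of cells along a side of $\Omega$. For $1\le j\le J$, group the cells into blocks with between $j$ and $2j$ cells along each side.

Call a block *bad* if at least half of its cells are loose. For a block of $m$ cells this has probability at most $2^m16^{-m/2}\le2^{-j^d}$. Let $\beta_j$ be the fraction of pixels in bad blocks. Independence gives

$$\mathbb E\beta_j\le2^{-j^d},\qquad\operatorname{Var}\beta_j\le Cj^d2^{-j^d}/N.$$

Thus $\sum_j2^{j^d/4}\beta_j$ has mean below $3/2$ and standard deviation $O(N^{-1/2})$. So w.h.p. $\beta_j\le2\cdot2^{-j^d/4}$ for all $j$, and $\beta_J=0$.

Tight cells occupy a fixed fraction of any block that is not bad. On such a block $S$, the Poincaré inequality and Proposition 2.4 give $\|p\|_S^2\le Cj^2\mathcal E_S(p)$. On bad blocks use $|p|\le2$. Proposition 2.2 now yields

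$$\|e\|^2\le Cj^2D+8N\beta_j.$$

Applying this at successive iterates gives

$$\|x^k-\bar x\|^2\le\exp(-ck/j^2)\|x^0-\bar x\|^2+8N\beta_j.$$

For $k\ge1$ take $j=\min\{\lceil k^{1/(d+2)}\rceil,J\}$. ∎

The reconstructions inherit these bounds, since $\|v^k-\bar v\|\le\|x^k-\bar x\|$ and $\|u^{k+1}-\bar u\|\le C\|x^k-\bar x\|$.

Suppose that $f$ is bounded uniformly in $n$, and start from $v^0=y$, $b^0=0$. Then w.h.p. $\|Q\bar v\|$ and $\|x^0-\bar x\|$ are $O(\sqrt N)$. A mean squared error $\epsilon$ per pixel is therefore reached in $O(\log^{1+2/d}(1/\epsilon))$ iterations, whatever the size of the image.

In [2] the constraint is replaced by the exact penalty $H_\rho(v)=\rho\max\{\|v-y\|_{\mathcal B}-q,0\}$. Let $T_\rho$ be the resulting operator, and let $s_{\mathcal K}$ be the support function of the unit ball of $\|\cdot\|_{\mathcal B}$.

**Proposition 3.3 (exact penalization).** *Let $\rho>\bar\rho:=2\alpha\,s_{\mathcal K}(-Q\bar v)$. Then $T_\rho=T$ on the ball about $\bar x$ of radius $(\rho-\bar\rho)/(\eta\sqrt N)$, and this ball is invariant.*

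*Proof.* Put $v=P_{\mathcal C}x$. Since $x-v$ is normal to $\mathcal C$ at $v$,

$$\langle x-v,v'-v\rangle\le s_{\mathcal K}(x-v)\,(\|v'-y\|_{\mathcal B}-q)\qquad\text{for all }v'.$$

Hence $\eta(x-v)\in\partial H_\rho(v)$ whenever $\eta s_{\mathcal K}(x-v)\le\rho$. In that case $v$ is also the proximal point of $H_\rho/\eta$ at $x$.

The function $x\mapsto\eta s_{\mathcal K}(x-P_{\mathcal C}x)$ is $\eta\sqrt N$-Lipschitz and equals $\bar\rho$ at $\bar x$. This gives the radius. Invariance follows from $D\ge0$. ∎

The local rate is thus the same for all $\rho>\bar\rho$. For bounded $f$ and the start $v^0=y$, $b^0=0$, the two sequences of iterates coincide w.h.p. once $\rho$ exceeds a constant multiple of $N$.

## 4 Application: choice of the penalty parameter and the threshold

### 4.1 The penalty parameter

The choice of $\eta$ is left open in [2]. For the global contraction factor, the best choice is of order $\alpha(\log N)^{-1/d}$, and it gives $1-r_{\rm glob}$ of order $(\log N)^{-1/d}$.

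**Theorem 4.1 (dependence on $\eta$).** *Let $f,\sigma,q$ be as in Theorem 2.8. Then w.h.p., simultaneously for all $\kappa=2\alpha/\eta>0$,*

$$c\min\{\kappa(\log N)^{-2/d},\kappa^{-1}\}\le1-r_{\rm glob}\le C\min\{\kappa(\log N)^{-2/d},\kappa^{-1}\}.$$

*Proof.* The first inequality follows from (2.2). For the second, note that $r_{\rm glob}\ge\|T'\|$.

The proof of Theorem 2.8 gives a unit vector $\psi\in\mathcal L$ with $\langle Q\psi,\psi\rangle\le C(\log N)^{-2/d}$. For this vector,

$$\langle T'\psi,\psi\rangle=\langle G\psi,\psi\rangle\ge1-C\kappa(\log N)^{-2/d}.$$

Next, with $\epsilon$ and $\ell$ as in the proof of Theorem 3.2, w.h.p. two adjacent cells are tight. They contain disjoint active windows $B$ and $B'$. The vector $m=\mathbf 1_B/|B|-\mathbf 1_{B'}/|B'|$ is orthogonal to $\mathcal L$. It satisfies $\|m\|^2\ge L^{-d}$ and $\langle m,g\rangle\le C\|\nabla g\|$ for all $g$. Hence $T'm=m-Gm$, while

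$$\langle Gm,m\rangle=\max_g\{2\langle m,g\rangle-\|g\|^2-\kappa\langle Qg,g\rangle\}\le C/\kappa.$$

This gives $\|T'\|\ge1-C/\kappa$. ∎

### 4.2 The threshold

The experiments in [2] use thresholds of two or three standard deviations. A confidence level bounded away from zero requires $q\ge(1-o(1))\sigma\sqrt{2\log N}$. The next theorem describes the thresholds in between.

**Theorem 4.2 (the price of confidence).** *Let $d\in\{1,2\}$, fix $\alpha,\eta,\sigma$, and let $f$ be bounded uniformly in $n$. If $q=\sigma\sqrt{2\theta\log N}$ with $0<\theta<1$, then in probability*

$$1-r_{\rm loc}=N^{-2\theta/d+o(1)}\qquad\text{and}\qquad1-r_{\rm glob}=N^{-2\theta/d+o(1)}.$$

*Proof.* After normalizing $q$ to one, $\|f\|_\infty\to0$ and w.h.p. $\|y\|_\infty\le2/\sqrt\theta$. For fixed $t>0$,

$$\mathbb P(\pm\langle w_B,y\rangle>t)=N^{-\theta t^2+o(1)}\tag{4.1}$$

uniformly in $B$. Propositions 2.2, 2.4 and 2.7 are deterministic and remain available. Fix a small $\epsilon>0$. Constants may depend on $\theta$ and $\kappa$, and we round side lengths to integers.

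*Step 1: fast convergence.* Take cells with $\ell^d=N^{\theta(1+4\epsilon)^2}$. If $S$ is loose, the function $h$ in Definition 2.3 is bounded by a constant. By (F5) it oscillates by at most $\epsilon$ on a central cube of side $c_\epsilon\ell$. On that cube $y$ then oscillates by at most $2+3\epsilon$.

By (4.1) and independence, w.h.p. every such cube contains a pixel with $y>1+3\epsilon$ and a pixel with $y<-1-3\epsilon$. So all cells are tight. Propositions 2.2 and 2.4 give

$$\|e\|^2\le C_\epsilon\ell^d\Gamma_\ell D\le C_\epsilon\ell^2(\log\ell)D.$$

Thus $1-r_{\rm glob}\ge N^{-2\theta(1+4\epsilon)^2/d-o(1)}$.

*Step 2: a slow mode.* Put $R^d=N^{\theta(1-\epsilon)^2}$ and fix a cube $U$ of side $3R$. By (4.1), w.h.p. $\|y\|_{\mathcal B,U}\le1-\epsilon/2$. Proposition 2.7 with $c_0=0$ gives $\|\nabla\bar v\|_{U'}^2\le C_\epsilon R^{d-2}$ on the central cube $U'$ of side $R$.

Divide $U'$ into boxes with sides between $s$ and $2s$, where $s^d=N^{\theta(1-2\epsilon)^2}$. At least half of these boxes have $\|\nabla\bar v\|_S^2\le C_\epsilon s^d/R^2$. On them (F4) gives

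$$(\operatorname{osc}_S\bar v)^2\le C_\epsilon s^2(\log s)/R^2\to0.$$

Put $\epsilon'=\epsilon L^{d/2}$. By (4.1), each box $S$ has the following two properties with probability tending to one, uniformly over the boxes:

- it contains a pixel with $y>1-3\epsilon$ and a pixel with $y<-1+3\epsilon$;
- a prescribed subcube $S'$ of volume $N^{\theta(1-6\epsilon')^2}$ has $\|y\|_{\mathcal B,S'}\le1-5\epsilon'$.

By Markov's inequality, w.h.p. more than half of the boxes have both properties. One of them also has small oscillation, and feasibility then forces $|\bar v|\le4\epsilon$ on it. Consequently $\|\bar v-y\|_{\mathcal B,S'}\le1-\epsilon'$, so no window inside $S'$ is active.

A smooth bump in the middle of $S'$ belongs to $\mathcal L$ and has Rayleigh quotient at most $C|S'|^{-2/d}$. Propositions 2.1 and 1.3 give $1-r_{\rm loc}\le CN^{-2\theta(1-6\epsilon')^2/d}$. Let $\epsilon\to0$ and use $r_{\rm loc}\le r_{\rm glob}$. ∎

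As $\theta$ approaches one, the exponent approaches that of the noise-free example $y=0$. On a logarithmic scale, the speed gained from the noise is lost exactly as the threshold reaches the level needed for simultaneous coverage.

## 5 Concluding remarks

For this model the local rate, the global contraction factor and the constant of metric subregularity are all governed by one statistical quantity. No regularity of the active set is assumed, and no Hoffman constant of the window system appears.

The results are asymptotic. The scale $(\log N)^{1/d}$ grows slowly, so (1.1) should not be read as a numerical prediction for the small examples in [2]. We have assumed bounded windows, a uniformly invertible blur and exact solution of the subproblems.

Theorem 2.8 rules out a geometric bound in Theorem 3.2 that is independent of the image size. We have not proved that the exponent $d/(d+2)$ is optimal, although the analogy with [7] suggests that it is.
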